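# Sharper Bounds for Max k-Cut with Subgraph Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with positive edge weights and let $H$ be a subgraph of maximum degree at most $\Delta\le k-1$. We seek a $k$-coloring that is proper on $H$ and leaves only a small fraction of the weight of $G\setminus H$ monochromatic. For $\Delta=k-1$, Kann, Lagergren and Panconesi obtained the fraction $2\mathcal H(k)/k$, where $\mathcal H(k)$ is the harmonic number. We obtain $2/(k+1)$. This is best possible for odd $k$, and within a factor $1+1/(k+1)$ of best possible for even $k$. We also obtain the optimal fraction $1/k$ when $k\ge6$ and $\Delta\le 2(k-2)/5$; their result required $\Delta\le\log k-1$. For integer weights, both colorings can be found in deterministic polynomial time.

## 1 Introduction.

A network of transmitters has to share $k$ frequencies, or *colors*. Interference is described by a weighted graph $G=(V,E)$, in which an edge does damage equal to its weight if it is *monochromatic*, that is, if its endpoints get the same color. Some edges are too heavy to be put at risk. Kann, Lagergren and Panconesi [6] proposed to collect these in a subgraph $H$, to insist that $H$ be properly colored, and to keep the monochromatic fraction of the remaining weight $W$ small.

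Their main result concerns subgraphs of maximum degree $k-1$, the largest degree bound that guarantees $k$-colorability. For these they obtain the fraction $2\mathcal H(k)/k\approx 2\ln k/k$. They also obtain $2/k$ for degree $k/2$, and $1/k$ for degree $\log k-1$. We improve all three results.

- $H$ has maximum degree at most $k-1$. Then the fraction is at most $2/(k+1)$. For integer weights the coloring is found in $O(k^2(|V|+|E|)\log(kW))$ deterministic time.
- $H$ has maximum degree at most $\Delta\le k-1$. Then the fraction is at most $2/(2k-\Delta)$, with the same running time. For $\Delta=k/2$ this is $4/(3k)$, and a second algorithm gives $(5/4+o(1))/k$.
- $H$ has maximum degree at most $2(k-2)/5$, and $k\ge6$. Then the fraction is at most $1/k$. For integer weights the coloring is found in deterministic polynomial time, though more slowly than in [6].

Can these bounds be lowered? In Section 4 we show that $2/(k+1)$ is exact for degree $k-1$ and odd $k$. For even $k$ the answer lies between $2/(k+2)$ and $2/(k+1)$, and we do not determine it. No degree bound allows a fraction below $1/k$, and $1/k$ itself is impossible once $\Delta\ge(2\sqrt2-2)k\approx0.83k$. Thus the largest degree that allows $1/k$ is linear in $k$, with a constant that remains open.

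The closest later work we know of is due to Ashvinkumar and Kenney [2]. They construct a $C/\Delta$-spread distribution on the proper $(\Delta+1)$-colorings of any graph of maximum degree $\Delta$, for an absolute constant $C$. Under it, two given vertices both get a given color with probability at most $(C/\Delta)^2$. Summing over the colors gives a fraction $O(1/k)$. So the removal of the logarithm is implicit in [2], with an unspecified constant. Our problem is also known as *robust coloring* [9]. Garijo, Márquez and Robles [4] give bounds for it in terms of chromatic numbers and vertex orderings. For degree $\Delta$, their ordering bound is the $1/(k-\Delta)$ already found in [6].

A natural way to reach $1/k$ is to give non-adjacent vertices independent uniform colors. However, Holroyd and Liggett [5, Proposition 7] show that a 1-dependent coloring of the $\Delta$-regular tree with identically distributed colors needs at least $\Delta^\Delta/(\Delta-1)^{\Delta-1}\sim e\Delta$ colors. Our third result needs only about $2.5\Delta$.

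We use Markov chains on the proper colorings of $H$. Their rates are chosen so that two non-adjacent vertices separate much faster than they meet, whatever the rest of the coloring is. Recoloring single vertices and exchanging two colors locally are standard moves in sampling [8]. Our lone neighbors resemble the solo neighbors of Kierstead and Kostochka [7].

Comment: running times count arithmetic operations and exclude the time needed to choose $H$.

## 2 Preliminaries

Throughout, $k\ge2$, $n=|V|$, and $H$ is a spanning subgraph of $G$ with maximum degree at most $\Delta\le k-1$. The graph $G\setminus H$ has the edges of $G$ that are not in $H$, and its total weight is $W>0$. As in [6], a *maximum $\Delta$-matching* is a heaviest subgraph of maximum degree at most $\Delta$. Our upper bounds do not need $H$ to be maximum.

A coloring $\chi:V\to[k]$ is *admissible* if it is proper on $H$. One can be found greedily. Its *cost* is the weight of the monochromatic edges of $G\setminus H$. A *soft pair* is a pair of distinct vertices that are not adjacent in $H$.

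Let $\chi$ be proper on a graph $R$ with vertex set $V$. A color $c\ne\chi(v)$ is *free* at $v$ if no $R$-neighbor of $v$ has it. An $R$-neighbor $u$ is *lone for $v$* if no other $R$-neighbor of $v$ has color $\chi(u)$. Let $f(v)$, $q(v)$ and $t(v)$ be the numbers of free colors, lone neighbors and other neighbors of $v$. The neighbors use at most $q(v)+t(v)/2$ colors, so

$$f(v)\ge k-1-q(v)-t(v)/2. \tag{1}$$

We describe a chain by listing, for each admissible coloring, *moves* that lead to admissible colorings. Each move has a nonnegative *rate*, and the rates sum to at most $nk$. A *step* performs each move with probability equal to its rate divided by $nk$, and does nothing with the remaining probability. The rate of an event is the total rate of the moves in which it occurs. A pair *flips* if it changes from monochromatic to bichromatic or conversely.

**Lemma 1.** *Let $0<p<1$ and $\eta\ge0$. Suppose that each soft pair $e$ has a number $s_e\in[k/2,2k]$ such that, in every admissible coloring,*

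1. *if $e$ is bichromatic, it flips at rate at most $ps_e$;*
2. *if $e$ is monochromatic, it flips at rate at least $(1-p)s_e-\eta$.*

*Then after $T$ steps from any admissible coloring, each soft pair is monochromatic with probability at most $p+\exp(-T/(2n))+2\eta/k$.*

*Proof.* Let $Z_e(\chi)$ be $1-p$ if $e$ is monochromatic and $-p$ otherwise. Put $\mu_e=1-s_e/(nk)$, so that $0\le\mu_e\le1-1/(2n)$. If $\chi'$ is obtained from $\chi$ by one step, then in both cases

$$\mathbb E\,Z_e(\chi')\le\mu_eZ_e(\chi)+\frac{\eta}{nk}. \tag{2}$$

By iteration, the expectation of $Z_e$ after $T$ steps is at most $\mu_e^T+\eta/s_e$. ∎

## 3 Subgraphs of bounded degree

### 3.1 Degree up to $k-1$

In this subsection we prove our main result.

**Theorem 2.** *Let $\Delta\le k-1$ and $p=2/(2k-\Delta)$.*

*(a) There is a distribution on admissible colorings under which every soft pair is monochromatic with probability at most $p$. In particular, some admissible coloring has cost at most $pW$.*

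*(b) For $0<\varepsilon\le1/2$, an admissible coloring of cost at most $(p+\varepsilon)W$ can be found in $O(k^2(|V|+|E|)\log(1/\varepsilon))$ deterministic time. For integer weights, cost at most $pW$ can be reached in $O(k^2(|V|+|E|)\log(kW))$ deterministic time.*

Here free colors and lone neighbors refer to $R=H$. Since $q(v)+t(v)\le\Delta\le k-1$, inequality (1) gives

$$2f(v)\ge t(v),\qquad f(v)+q(v)/2\ge k-1-\Delta/2. \tag{3}$$

We say that $v$ *can push* $u$ if $u$ is lone for $v$ but $v$ is not lone for $u$. Let $g(u)$ be the number of vertices that can push $u$. By (3), $g(u)\le t(u)\le2f(u)$. In particular, a vertex that can be pushed has a free color.

**Algorithm A.** Start with any admissible coloring and run the chain with the following moves.

1. *Swap.* For each edge $uv$ of $H$ whose endpoints are lone for each other, exchange their colors. The rate is $1/2$.
2. *Push.* For each $v$ that can push $u$, and each color $c$ free at $u$, give $v$ the color $\chi(u)$ and give $u$ the color $c$. The rate is $1/(2f(u))$.
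3. *Recolor.* For each $u$ and each color $c$ free at $u$, give $u$ the color $c$. The rate is $1-g(u)/(2f(u))\ge0$.

**Lemma 3.** *Every move leads to an admissible coloring. A vertex $v$ receives a color $c\ne\chi(v)$ at rate $1$ if $c$ is free at $v$, at rate $1/2$ if $c$ is the color of a lone neighbor of $v$, and at rate $0$ otherwise.*

*Proof.* A vertex that changes takes either a free color or the color of a lone neighbor, which gives that color up in the same move. When two vertices change, their new colors differ. So the new coloring is admissible.

A free color $c$ reaches $v$ through pushes at rate $g(v)/(2f(v))$. Recoloring brings this total to $1$.

Now let $u$ be lone for $v$. If $v$ is also lone for $u$, then $v$ receives $\chi(u)$ through one swap, of rate $1/2$. Otherwise it receives $\chi(u)$ through $f(u)$ pushes, each of rate $1/(2f(u))$. No move gives $v$ any other color. ∎

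Each vertex therefore changes at rate at most $k-1$, and the rates sum to less than $nk$.

**Lemma 4.** *A bichromatic soft pair flips at rate at most $2$. A monochromatic soft pair flips at rate at least $2k-2-\Delta$.*

*Proof.* Two vertices that change in the same move are adjacent in $H$. Hence no move changes both members of a soft pair $xy$.

If the pair is bichromatic, it flips only when $x$ receives $\chi(y)$ or $y$ receives $\chi(x)$. Each of these events has rate at most $1$.

If the pair is monochromatic, it flips whenever $x$ or $y$ changes. These events are disjoint. By Lemma 3 and (3), each has rate at least $k-1-\Delta/2$. ∎

Lemma 1 now applies with $s_e=2k-\Delta$ and $\eta=0$. The distributions on admissible colorings form a compact set, and any limit point as $T\to\infty$ proves Theorem 2(a).

It remains to find the coloring quickly and deterministically. Let $X=\operatorname{cost}(\chi)-pW$ and $M=2|E|+|V|$. The *gain* of a move is the amount by which it decreases the cost. Its *size* is the sum of $\deg_G(v)+1$ over the vertices $v$ that it changes.

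**Lemma 5.** *If $X>\tau>0$, then some move has gain at least $\tau/M$ times its size.*

*Proof.* By Lemma 4, the sum of rate times gain over all moves is at least

$$(2k-2-\Delta)\operatorname{cost}(\chi)-2(W-\operatorname{cost}(\chi))=(2k-\Delta)X>k\tau .$$

The sum of rate times size is at most $kM$, because each vertex changes at rate less than $k$. Comparing the two sums proves the lemma. ∎

We work in phases with $\tau=W/2,W/4,\dots$. A phase starts with $X\le2\tau$ and performs moves as in Lemma 5 until $X\le\tau$. The moves before the last one gain less than $\tau$ in total, so their sizes sum to less than $M$. Including the last move, the sizes sum to at most $2M$.

For each vertex $v$ and color $c$, store the number of $H$-neighbors of $v$ with color $c$, and the weight of the edges of $G\setminus H$ from $v$ to that color. The legality and gain of a move can then be read in constant time from the entries of the vertices it changes. Performing a move takes time proportional to its size.

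At the start of a phase, mark all vertices. Repeatedly take a marked vertex and inspect the $O(k^2)$ moves that change it. If none has sufficient gain, unmark the vertex. Otherwise perform one that does, and mark the changed vertices and their $G$-neighbors. At all times, every move with sufficient gain changes some marked vertex. A phase has $O(M)$ markings and moves, so it takes $O(k^2M)$ time.

After $\lceil\log_2(1/\varepsilon)\rceil$ phases we have $X\le\varepsilon W$. For integer weights, $(2k-\Delta)X$ is an integer, so $\varepsilon=1/(4kW)$ forces $X\le0$. This proves Theorem 2(b).

### 3.2 Probability $1/k$ for linear degree

For the rest of this section, let $k\ge6$ and put

$$K=k-1,\qquad \rho=\frac{3K}{5},\qquad D_0=\frac{2(k-2)}{5}.$$

**Theorem 6.** *Let $k\ge6$ and $\Delta\le\rho$. Put $D=\max(\Delta,D_0)$ and*

$$p=\frac{D}{D+KD_0}.$$

*In particular, $p=1/k$ when $\Delta\le2(k-2)/5$.*

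*(a) There is a distribution on admissible colorings under which every soft pair is monochromatic with probability at most $p$.*

*(b) For integer weights, an admissible coloring of cost at most $pW$ can be found in deterministic time polynomial in $n$, $k$ and $\log W$.*

For $\Delta=k/2$ the theorem gives $p=5k/(4k^2-7k+8)=(5/4+o(1))/k$.

The idea is to let every vertex receive every other color at rate exactly $1$, evicting the neighbors that hold it. Two vertices with many common neighbors are then often evicted together, so they separate more slowly. To compensate, we treat them as adjacent with a small probability, so that they also meet more slowly. This creates further common neighbors, and the probabilities must therefore satisfy a quadratic inequality. We solve it first. Put $\theta=(\rho-D)/\rho^2$.

**Lemma 7.** *For $0<\beta\le1/2$ one can compute, in time polynomial in $n$, $k$ and $\log(1/\beta)$, a symmetric nonnegative rational matrix $a$ indexed by $V$ with the following properties.*

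1. *The diagonal is zero and every row sum is at most $\rho$.*
2. *$a(x,y)=1$ for every edge $xy$ of $H$.*
3. *$\theta\lambda(x,y)-\beta\le a(x,y)\le1/2$ for every soft pair $xy$, where $\lambda(x,y)=\sum_z a(x,z)a(z,y)$.*

*Moreover, $\lambda(x,y)\le\rho$ for all $x,y$.*

*Proof.* Since $k\ge6$, we have $8/15\le D/\rho\le1$. Hence

$$\theta\rho=1-\frac D\rho<\frac12,\qquad 4\theta D=4\,\frac D\rho\Bigl(1-\frac D\rho\Bigr)\le\frac{224}{225}.$$

Let $A$ be the adjacency matrix of $H$ and let $C_j\le4^j$ be the Catalan numbers. Choose $r=O(\log(k/\beta))$ with $225D(224/225)^r\le\beta$, and put

$$B=\sum_{j=1}^rC_{j-1}\theta^{j-1}A^j .$$

The row sums of $A^j$ are at most $D^j$. So those of $B$ are at most $z_r=\sum_{j=1}^rC_{j-1}\theta^{j-1}D^j$. The Catalan recurrence gives $z_{i+1}\le D+\theta z_i^2$. Since $z_1=D\le\rho$ and $D+\theta\rho^2=\rho$, induction gives $z_r\le\rho$.

The same recurrence gives, entry by entry,

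$$\theta B^2\le B+\sum_{j>r}C_{j-1}\theta^{j-1}A^j .$$

Every entry of the last sum is at most $D\sum_{j>r}(4\theta D)^{j-1}\le\beta$.

Let $a$ be $0$ on the diagonal, $1$ on the edges of $H$, and $\min(B(x,y),1/2)$ on each soft pair $xy$. Then $a\le B$ entry by entry, and properties 1 and 2 hold. The entries of $a$ are at most $1$, so $\lambda(x,y)\le\rho$. Finally, $\theta\lambda(x,y)$ is at most $\theta\rho<1/2$ and also at most $B(x,y)+\beta$. This gives property 3. ∎

Given an admissible coloring $\chi$, let $R$ be the random graph that contains each bichromatic pair $xy$ independently with probability $a(x,y)$, and no other pair. Then $H\subseteq R$, the coloring $\chi$ is proper on $R$, and all expected degrees are at most $\rho$. From now on, free colors and lone neighbors refer to $R$.

For $c\ne\chi(y)$, let

$$\varphi(y,c)=\Pr[c\text{ is free at }y]=\prod_{z:\,\chi(z)=c}(1-a(y,z)),\qquad F(y)=\sum_{c\ne\chi(y)}\varphi(y,c).$$

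Then $F(y)=\mathbb E f(y)\ge K-\rho=2K/5$.

We say that $y$ *escapes* when it takes a new color $c$ with probability $\varphi(y,c)/F(y)$, independently of $R$ and of all other choices. No color has probability more than $5/(2K)$, and the color of an $H$-neighbor of $y$ has probability $0$. Any other change of color is called *direct*.

**Algorithm B.** For each vertex $x$ and each color $b\ne\chi(x)$, perform the following experiment at rate $1$. We call $x$ its *root*. Sample $R$, and let $S$ be the set of $R$-neighbors of $x$ with color $b$.

1. If $S=\{y\}$ and $x$ is lone for $y$, then with probability $1/2$ exchange the colors of $x$ and $y$.
2. If $S=\{y\}$ and $x$ is not lone for $y$, then with probability $2/3$ give $x$ the color $b$ and let $y$ escape.
3. If $|S|\ge2$, give $x$ the color $b$ and treat the vertices $y\in S$ independently. If $x$ is lone for $y$, then $y$ takes the old color of $x$ with probability $1/3$ and escapes otherwise. If $x$ is not lone for $y$, then $y$ escapes.
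4. If $S=\emptyset$, give $x$ the color $b$ with probability $1-h(x)/F(x)$. Here $h(x)$ is the total rate at which $x$ escapes under rules 2 and 3, summed over all experiments.

With the remaining probability in rules 1, 2 and 4, nothing changes.

The rate of an event is a sum, over the experiments, of expectations over $R$. We may therefore compute it by evaluating all experiments on the same $R$ and then averaging.

**Lemma 8.** *We have $h(y)\le F(y)$ for every vertex $y$, so rule 4 is well defined. Every move leads to an admissible coloring.*

*Proof.* Fix $R$. The vertex $y$ belongs to $S$ in exactly one experiment for each $R$-neighbor $x$ of $y$. In that experiment it escapes with probability at most $2/3$ if $x$ is lone for $y$, and at most $1$ otherwise. Hence $h(y)\le\mathbb E[\frac23q(y)+t(y)]$. By (1),

$$F(y)-h(y)\ge K-\mathbb E\bigl[\tfrac53q(y)+\tfrac32t(y)\bigr]\ge K-\tfrac53\rho=0 .$$

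In a move, the root takes color $b$, and all its $H$-neighbors of that color lie in $S$ and give it up. The set $S$ contains no edge of $H$. So the root is the only $H$-neighbor of a vertex $y\in S$ that can change.

If $y$ escapes, it takes a color other than $b$ that none of its $H$-neighbors had. If $y$ takes the root's old color directly, then the root was its only $R$-neighbor of that color. In neither case does an edge of $H$ become monochromatic. ∎

**Lemma 9.** *Every vertex $v$ receives every color $c\ne\chi(v)$ at rate exactly $1$. If $\chi(y)=c$, then the moves in which $v$ receives $c$ and $y$ also changes have total rate at least $a(v,y)$.*

*Proof.* Escapes give $v$ the color $c$ at rate $h(v)\varphi(v,c)/F(v)$. Rule 4 does so at rate $\varphi(v,c)(1-h(v)/F(v))$. Together they contribute $\varphi(v,c)$.

It remains to count the direct changes under rules 1–3. Fix $R$. If $c$ is free at $v$, these rules never give $c$ to $v$ directly. Otherwise there are three cases.

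- The vertex $v$ has at least two $R$-neighbors of color $c$. Only experiment $(v,c)$ contributes, and it contributes $1$ by rule 3.
- The vertex $v$ has exactly one such neighbor $u$, and $v$ is lone for $u$. Experiments $(v,c)$ and $(u,\chi(v))$ each contribute $1/2$ by rule 1.
- The vertex $v$ has exactly one such neighbor $u$, and $v$ is not lone for $u$. Experiment $(v,c)$ contributes $2/3$ by rule 2, and experiment $(u,\chi(v))$ contributes $1/3$ by rule 3.

In each case the total is $1$. Averaging over $R$ gives $1-\varphi(v,c)$, which proves the first claim.

In every move counted in the three cases, all $R$-neighbors of $v$ with color $c$ change. The vertex $y$ is such a neighbor with probability $a(v,y)$. This proves the second claim. ∎

**Lemma 10.** *Let $xy$ be a soft pair. If it is bichromatic, it flips at rate at most $2(1-a(x,y))$. If it is monochromatic, it flips at rate at least $2K-\kappa\lambda(x,y)$, where $\kappa=10(K+2)/(9K)$.*

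*Proof.* Suppose that $\chi(x)\ne\chi(y)$. If both vertices change in one move, then one is the root and the other lies in $S$. The first takes color $b$ and the second gives it up, so their colors still differ. Thus a flip requires one vertex to receive the color of the other while the other stays fixed. By Lemma 9, each of the two possibilities has rate at most $1-a(x,y)$.

Suppose now that $\chi(x)=\chi(y)=b$. Each vertex changes at rate $K$. Both change in the same move exactly when both belong to $S$ in some experiment $(z,b)$. This has rate

$$J=\sum_{z:\,\chi(z)\ne b}a(z,x)a(z,y)\le\lambda(x,y).$$

Condition on such an experiment and on $R$. With probability at most $1/9$, both vertices take the root's old color directly. Otherwise at least one escapes, and it hits the new color of the other with probability at most $5/(2K)<1$. So the pair stays monochromatic with probability at most

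$$\frac19+\frac89\cdot\frac5{2K}=\kappa-1 .$$

Moves that change exactly one of $x,y$ have total rate $2K-2J$, and each of them flips the pair. The flip rate is therefore at least $2K-2J+(2-\kappa)J=2K-\kappa J$. ∎

We can now prove Theorem 6(a). Put $L=KD_0/D$, so that $p=1/(1+L)$ and $2(k-2)/3\le L\le K$. We claim that

$$2K-\kappa z\ge2L(1-\theta z)\qquad\text{for }0\le z\le\rho .$$

Both sides are linear in $z$, so it suffices to check the endpoints. At $z=0$ the inequality says $K\ge L$. At $z=\rho$ both sides equal $4(k-2)/3$.

By this inequality and Lemmas 7 and 10, a monochromatic soft pair $e=xy$ flips at rate at least $2L(1-a(x,y))-2k\beta$. Hence Lemma 1 applies with

$$s_e=2(1+L)(1-a(x,y))\in[k/2,2k],\qquad \eta=2k\beta .$$

After $T$ steps, every soft pair is monochromatic with probability at most $p+\exp(-T/(2n))+4\beta$. Letting $T\to\infty$ and $\beta\to0$, and taking a limit point of the distributions, proves part (a).

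For part (b) we use the method of conditional expectations [1], with weights that depend on time. Let $w(e)$ be the weight of the edge $e$. In the notation of Lemma 1, define

$$\Phi_i(\chi)=\sum_{e\in E(G\setminus H)}w(e)\,\mu_e^{T-i}Z_e(\chi),\qquad 0\le i\le T.$$

Start from any admissible $\chi_0$. Given $\chi_i$, choose an admissible $\chi_{i+1}$ for which $\Phi_{i+1}$ is at most its expectation after one random step from $\chi_i$. Applying (2) at each step and summing the error terms gives

$$\operatorname{cost}(\chi_T)-pW=\Phi_T(\chi_T)\le\bigl(\exp(-T/(2n))+4\beta\bigr)W. \tag{4}$$

How is $\chi_{i+1}$ found? Outside rule 3, a step changes at most two vertices, and we can list all admissible colorings of that kind.

For rule 3, fix an order of $V$ and condition on the root $x$, the color $b$, and the first two members of $S$. At most $n^3$ such conditions have positive probability. For a vertex $y$ of color $b$, the outcome depends only on its own random choices and on the pairs joining it to the color class of $x$. These pairs are different for different $y$, and the condition only fixes whether certain pairs $xy$ are in $R$.

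Under each condition, then, the new colors are independent with explicit rational distributions, and every outcome is admissible. Since $\Phi_{i+1}$ is a sum over pairs, we can fix the new colors one at a time without increasing its conditional expectation. The best of all these candidates, including the listed ones, serves as $\chi_{i+1}$.

Finally, let $\varepsilon=1/(2k^2W)$, $\beta=\varepsilon/8$ and $T=\lceil2n\ln(2/\varepsilon)\rceil$. All numbers used have polynomial length, and the right side of (4) is at most $1/(2k^2)$. For integer weights, the left side is a multiple of $1/Q$, where $Q=5D+5KD_0$ is an integer less than $2k^2$. The left side is therefore at most $0$. This proves Theorem 6(b).

## 4 Lower bounds

In this section we show that complete graphs limit the possible guarantees, even when $H$ is a maximum $\Delta$-matching as in [6]. The count in part (c) below is closely related to one used by Delcourt, Henderson, Lesgourgues and Postle [3] for clique decompositions, where the constant $2\sqrt2-2$ also appears.

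**Lemma 11.** *Let $\Delta\le k-1$. Suppose that every $G$ and every maximum $\Delta$-matching $H$ of $G$ have an admissible coloring of cost at most $pW$. Then:*

*(a) $p\ge1/k$;*

*(b) if $\Delta=k-1$, then $p\ge2/(k+1)$ for odd $k$ and $p\ge2/(k+2)$ for even $k$;*

*(c) if $\Delta\ge(2\sqrt2-2)k$, then $p>1/k$.*

*Proof.* Take $G=K_n$ with unit weights and $n>k$. A maximum $\Delta$-matching has $\lfloor n\Delta/2\rfloor$ edges, so $W=\lceil n(n-1-\Delta)/2\rceil$. In an admissible coloring, every monochromatic pair is an edge of $G\setminus H$.

If $k$ divides $n$, convexity gives at least $n(n-k)/(2k)$ monochromatic pairs. Since $W\le n(n-1)/2$, letting $n\to\infty$ proves (a).

For any $n>k$ there are at least $n-k$ monochromatic pairs, so

$$p\ge\frac{n-k}{\lceil n(n-1-\Delta)/2\rceil}.$$

Taking $n=k+1$ proves (b).

For (c), take $n=\lceil\sqrt2\,k\rceil$. It suffices to show that $2k(n-k)>n(n-1-\Delta)+1$. This is equivalent to

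$$n(\Delta+1)>(n-\sqrt2\,k)^2+(2\sqrt2-2)kn+1,$$

which holds because $\Delta\ge(2\sqrt2-2)k$ and $(n-\sqrt2\,k)^2+1<2\le n$. ∎

Thus Theorem 2 is exact for $\Delta=k-1$ and odd $k$, and Theorem 6 is exact for $k\ge6$ and $\Delta\le2(k-2)/5$.
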